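# The Cost of Indefiniteness in Bethe–Salpeter Eigenvalue Problems: Matching Bounds for Γ-Lanczos Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Zhou proved that Γ-Lanczos subspaces approach a dominant complex quadruple of a diagonalizable Bethe–Salpeter matrix $\mathscr H$ at the rate of the power method. We determine how far this can be improved in terms of the logarithmic spectral gap $g\le1$ and the number $\nu$ of negative eigenvalues of $\operatorname{diag}(I,-I)\mathscr H$. In exact arithmetic and with a well-conditioned starting vector, the worst-case number of steps for a small subspace error $e^{-L}$ is of order $\min\{L/g,\sqrt{L(L+\nu)/g}\}$. No deterministic algorithm using matrix–vector products does better by more than a constant factor. For $C\log(1/g)\le\nu\le1/g$, with inverse accuracy and eigenvector condition number bounded by a suitable power of $1/g$, randomly started Γ-Lanczos subspaces are also optimal among randomized algorithms, up to a factor $O(\log^{5/2}(1/g))$.

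**Keywords:** Bethe–Salpeter eigenvalue problem, Γ-Lanczos algorithm, negative index, matrix–vector complexity

## 1. Introduction

This paper concerns the Bethe–Salpeter eigenvalue problem (BSEP)

$$
\mathscr Hx\equiv\begin{bmatrix}A&B\\-\overline B&-\overline A\end{bmatrix}x=\lambda x,\qquad A=A^H,\quad B=B^T\in\mathbb C^{n\times n}. \tag{1}
$$

With $\Gamma_0=\operatorname{diag}(I_n,-I_n)$, the matrix $\Gamma_0\mathscr H$ is Hermitian. We call its number of negative eigenvalues the *index* of $\mathscr H$.

The BSEP describes electron–hole excitations, and solvers such as [1] assume that $\Gamma_0\mathscr H$ is positive definite. Guo, Li and Zhou [2] dropped this assumption and introduced the Γ-Lanczos algorithm. Suppose that a quadruple $\pm\lambda_1,\pm\overline\lambda_1$ exceeds the other eigenvalues in modulus by a factor $e^g$. Their convergence theorem [2, §4.4] bounds the subspace error after $k$ steps by a multiple of $e^{-gk}$. If the other eigenvalues are real, Chebyshev polynomials give the much smaller $e^{-c\sqrt g\,k}$ [3]. We ask what happens between these extremes.

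Lower bounds for matrix–vector algorithms go back to Nemirovsky and Yudin [4]. For Hermitian eigenproblems, the factor $g^{-1/2}$ is necessary even with randomization [5, 6]. Sharp bounds for linear systems are known in terms of the condition number [7] and, without the adjoint, of the angular spread of the spectrum [8]. In [7], outlying singular values have an additive cost of one product each, up to a constant. The negative index of an indefinite metric was recently used to bound the growth of matrix powers [9]. We know of no earlier sharp convergence bound in terms of the index.

An index of $\nu$ allows at most $2\nu$ nonreal eigenvalues, so one might expect an additive cost $O(\nu)$. This is false. Put

$$
\Psi=\begin{cases}gk,&k\le\nu,\\ gk^2/\nu,&\nu\le k\le\nu/\sqrt g,\\ \sqrt g\,k,&k\ge\nu/\sqrt g.\end{cases} \tag{2}
$$

For diagonalizable matrices with a dominant complex quadruple and $g\le1$, we prove three results.

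1. The Γ-Lanczos subspace has error at most $C\chi e^{-c\Psi}$, where $\chi$ is no larger than the prefactor in [2] (Theorem 3.2).
2. Every deterministic algorithm has error at least $ce^{-C\Psi}$ on an instance of order $O(k)$ with $\chi=O(1)$. If the index is unrestricted, the factor $e^{-g}$ per step in [2] is exactly optimal (Theorem 4.4).
3. For $C\log(1/g)\le\nu\le1/g$, every randomized algorithm needs $c\sqrt{\nu/g}/\log^2(1/g)$ products to reach error $g^C$ on matrices with eigenvector condition number at most $g^{-C}$. This holds already in order $O(\sqrt{\nu/g})$ (Theorem 5.5).

For example, when $\nu\approx g^{-1/2}$ the additive guess is $g^{-1/2}$ products, whereas the true cost is $g^{-3/4}$, up to logarithms.

Section 2 collects definitions and two constructions. Section 3 contains the convergence theorem. Sections 4 and 5 give the deterministic and randomized lower bounds, and Section 6 concludes.

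**Notations.** Norms are Euclidean or spectral, $e_j$ is a coordinate vector, and $\Pi=\begin{bmatrix}0&I_n\\I_n&0\end{bmatrix}$. We write $\kappa(\cdot)$ for the infimum of the condition numbers of eigenvector matrices. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. Arithmetic is exact.

## 2. Definitions and Preliminaries

Recall that $\mathscr H^H=\Gamma_0\mathscr H\Gamma_0$ and $\mathscr H\Pi=-\Pi\overline{\mathscr H}$. Hence the spectrum is symmetric about both axes, and eigenvectors for $\lambda$ and $\mu\ne\overline\lambda$ are $\Gamma_0$-orthogonal.

**Definition 2.1.** Let $\nu\ge2$ and $0<g\le1$. The class $\mathcal B(\nu,g)$ consists of the diagonalizable matrices (1) of index at most $\nu$ whose eigenvalues satisfy

$$
(\lambda_2,\lambda_3,\lambda_4)=(-\lambda_1,\overline\lambda_1,-\overline\lambda_1),\qquad \lambda_1^2\notin\mathbb R,\qquad |\lambda_j|\le e^{-g}|\lambda_1|\quad(j\ge5).
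$$

Choose unit eigenvectors $X_1=[x_1,\dots,x_4]$ with $x_4=\Pi\overline x_1$ and $x_3=\Pi\overline x_2$, and let $\mathcal X_1$ be their span. Expand a starting vector in unit eigenvectors as $q=\sum a_jx_j$, and put

$$
a=(a_1,\dots,a_4)^T,\quad a'=(\overline a_4,\dots,\overline a_1)^T,\quad \Lambda=\lambda_1^{-1}\operatorname{diag}(\lambda_1,\dots,\lambda_4),\quad \Phi=[a,\Lambda a,a',\Lambda a'].
$$

Up to unitary factors, $\Phi$ is the matrix of that name in [2]. The *condition of the start* is

$$
\chi=\|\Phi^{-1}\|\,\|(X_1^HX_1)^{-1/2}\|\,\max_h\|h(\mathscr H)q\|.
$$

Here $h$ ranges over functions on the spectrum with $|h|\le1$ that vanish at $\lambda_1,\dots,\lambda_4$, and $\chi=\infty$ if $\Phi$ is singular. The maximum is at most $\sum_{j\ge5}|a_j|$, the corresponding factor in [2].

**Definition 2.2.** A *$k$-product algorithm* accesses $\mathscr H$ only through $k$ adaptively chosen products $\mathscr Hv$. It returns a subspace $\mathcal V$ of dimension at most $2k+2$. Its *error* is

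$$
\operatorname{dist}(\mathcal X_1,\mathcal V)=\max_{x\in\mathcal X_1,\ \|x\|=1}\ \min_{v\in\mathcal V}\|x-v\|.
$$

A product with $\mathscr H^H$, $A$ or $B$ costs one product with $\mathscr H$, so these are included. The main example is the Π-Krylov subspace

$$
\mathcal K_{2k+2}(\mathscr H,q)=\operatorname{span}\{\mathscr H^jq,\ \mathscr H^j\Pi\overline q:\ 0\le j\le k\},
$$

for which Γ-Lanczos computes a basis unless it breaks down.

**Lemma 2.3.** *For $\mathscr H\in\mathcal B(\nu,g)$, the squares of the nonreal eigenvalues take at most $\nu$ values.*

*Proof.* Let $\mathcal U$ be the invariant subspace for the open upper half-plane. The form $u^H\Gamma_0\mathscr Hu$ vanishes on $\mathcal U$. If $\dim\mathcal U>\nu$, some nonzero $u\in\mathcal U$ lies in the nonnegative spectral subspace of $\Gamma_0\mathscr H$. Then $\mathscr Hu=0$, which is impossible. ∎

Call $(T,J)$ a *pair* if $J$ is a symmetric permutation matrix and $JT$ is Hermitian. Its index is the number of negative eigenvalues of $JT$.

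**Lemma 2.4.** *A pair $(T,J)$ gives a matrix $\mathscr H(T)$ of the form (1), with twice its index. In orthonormal coordinates that depend only on $J$,*

$$
\mathscr H(T)=T\oplus(-\overline T),\qquad \Gamma_0=J\oplus(-J),\qquad \Pi\,\overline{(y\oplus y')}=\overline{y'}\oplus\overline y .
$$

*Proof.* Rotate by $\pi/4$ in each coordinate plane swapped by $J$, and reorder so that $J=\operatorname{diag}(I,-I)$. Then $T=\begin{bmatrix}T_{11}&T_{12}\\-T_{12}^H&T_{22}\end{bmatrix}$ with Hermitian diagonal blocks. Take

$$
A=\begin{bmatrix}T_{11}&0\\0&-\overline T_{22}\end{bmatrix},\qquad B=\begin{bmatrix}0&T_{12}\\T_{12}^T&0\end{bmatrix}.
$$

The block coordinates $(1,4)$ of (1) carry $T$, and $(3,2)$ carry $-\overline T$. ∎

The next lemma places the solution of a linear system inside an eigenvector.

**Lemma 2.5.** *Let $(T_0,J_0)$ be a pair, let $\lambda\notin\mathbb R$ lie outside the spectrum of $T_0$, and let $t\in\mathbb R$. For a vector $b$, put $x=(\lambda-T_0)^{-1}b$, $\xi=(t+b^HJ_0x)/(\lambda-\overline\lambda)$ and*

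$$
T=\begin{bmatrix}\lambda&0&0\\b&T_0&0\\t&b^HJ_0&\overline\lambda\end{bmatrix},\quad
J=\begin{bmatrix}0&0&1\\0&J_0&0\\1&0&0\end{bmatrix},\quad
\Xi=\begin{bmatrix}1&0&0\\x&I&0\\\xi&-x^HJ_0&1\end{bmatrix}.
$$

*Then $(T,J)$ is a pair whose index is one larger, and $T=\Xi\operatorname{diag}(\lambda,T_0,\overline\lambda)\Xi^{-1}$. If $t=-\operatorname{Re}(b^HJ_0x)$, then $\xi=-\frac12x^HJ_0x$.*

*Proof.* The matrix $JT$ is Hermitian. Its corner entries form $\begin{bmatrix}t&\overline\lambda\\\lambda&0\end{bmatrix}$, which has one eigenvalue of each sign, and the Schur complement is $J_0T_0$. The other claims follow by multiplication, using $b^HJ_0=x^HJ_0(\overline\lambda-T_0)$. ∎

## 3. Convergence of Γ-Lanczos Subspaces

### 3.1. A filtering polynomial

We remove the nonreal eigenvalues far from the target by explicit zeros. A second factor offsets the growth this causes and controls the eigenvalues near the target.

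**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $D\ge4$ and $M\ge C_0\nu$ be integers, and let $|y_0|=1+\gamma$ with $0<\gamma\le1/(C_0D^2)$. Let $\mathcal Y$ be a set of at most $\nu$ points of the closed unit disc. Then some polynomial $p$ of degree at most $37MD$ satisfies*

$$
|p|\le1\ \text{ on }[0,1]\cup\mathcal Y,\qquad |p(y_0)|\ge\exp(\gamma MD^2/32).
$$

*Proof.* Put $\omega=y_0/|y_0|$, $\theta=16/D^2$, $y_1=\omega(1+\theta)$ and $\zeta=(y/\omega-1)/\theta$. With $s_j=\sin^2(j\pi/D)$ and $c_j=1-s_j$, let

$$
F(y)=\prod_{j=1}^{D-1}\frac{y-c_j}{s_j},\qquad\text{so that}\qquad F(\cos^2t)=\frac{\sin^2Dt}{D^2\sin^2t}.
$$

Define $h(y)=\zeta F(y)/F(y_1)$. It has degree $D$, and $h(y_1)=1$.

Write $u=D^2|1-\omega|$. Since $|y_1-c_j|^2\ge s_j^2+c_j|1-\omega|^2$, every factor of $F(y_1)$ has modulus at least one. The factors $j=1,D-1$ give

$$
|F(y_1)|\ge1+u^2/(2\pi^4)\ge(1+u)/8.
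$$

On $[0,1]$ we have $0\le F\le1$ and $(1-y)F\le D^{-2}$, so $|\zeta F|\le(1+u)/16$. Thus $|h|\le\frac12$ on $[0,1]$.

If $|\zeta|\le1$, then $|y-y_1|\le2\theta$. The identity $\sum1/s_j=(D^2-1)/3$ gives $|F(y)/F(y_1)|\le e^{32/3}<2^{16}$. With $\eta=2^{-17}$, it follows that

$$
|h|\le\tfrac12\min\{1,|\zeta|/\eta\},\qquad |h|^{37}\le\tfrac18\min\{1,|\zeta|^2\}\qquad\text{on }\mathcal E=[0,1]\cup\{|\zeta|\le\eta\}.
$$

Now $\phi=(1-h^{37})/(1-\zeta)$ is a polynomial of degree $37D-1$. If $|y|\le1$, then $\operatorname{Re}\zeta\le0$. So on the part of $\mathcal E$ in the closed unit disc,

$$
|\phi|\le\frac{1+\frac18\min\{1,|\zeta|^2\}}{(1+|\zeta|^2)^{1/2}}\le(1+|\zeta|^2)^{-1/4}. \tag{3}
$$

Take $C_0=4/\eta^2$ and

$$
p=\phi^M\prod_j(1-\zeta^2/\zeta_j^2),
$$

where $\zeta_j$ runs over the values of $\zeta$ on $\mathcal Y\setminus\mathcal E$. The degree is at most $37MD$, and $p$ vanishes on $\mathcal Y\setminus\mathcal E$. By Bernoulli's inequality, the product has modulus at most $(1+|\zeta|^2)^{\nu/\eta^2}$. Together with (3), this gives $|p|\le1$ on $[0,1]\cup\mathcal Y$.

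At $y_0$ we have $\zeta=\zeta_0=\gamma D^2/16\le\eta/2$, so

$$
|\phi(y_0)|\ge\frac{1-\zeta_0^2/8}{1-\zeta_0}\ge1+\zeta_0.
$$

The product has modulus at least $\exp(-2\nu\zeta_0^2/\eta^2)\ge\exp(-M\zeta_0^2/2)$. Hence $\log|p(y_0)|\ge M(\zeta_0-\zeta_0^2)\ge M\zeta_0/2$. ∎

### 3.2. Convergence theorem

**Theorem 3.2.** *For $\mathscr H\in\mathcal B(\nu,g)$ and $k\ge1$,*

$$
\operatorname{dist}(\mathcal X_1,\mathcal K_{2k+2}(\mathscr H,q))\le C\chi\,e^{-c\Psi}.
$$

*If $q$ is a standard complex Gaussian vector, then $\chi\le C\sqrt n\,\kappa(\mathscr H)^5$ with probability at least $9/10$.*

*Proof.* Write $\Psi=gkd$ with $d=\max\{1,\min\{k/\nu,g^{-1/2}\}\}$. We first find a real even polynomial $P$ with

$$
\deg P\le k-1,\qquad |P(\lambda_1)|=1,\qquad |P(\lambda_j)|\le Ce^{-c\Psi}\quad(j\ge5). \tag{4}
$$

Fix a small absolute constant $c_0>0$. If $c_0d<4$, a multiple of $z^{2\lfloor(k-1)/2\rfloor}$ suffices.

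Otherwise $d\le k/\nu$ and $d\le g^{-1/2}$. Use the variable $y=e^{2g}z^2/|\lambda_1|^2$, let $y_0$ be the image of $\lambda_1$, and let $\mathcal Y$ be the image of the nonreal $\lambda_j$ with $j\ge5$. By Lemma 2.3, $\mathcal Y$ has at most $\nu$ points. Also $2g\le\gamma\le7g$. For small $c_0$, Lemma 3.1 applies with $D=\lfloor c_0d\rfloor$ and $M=\lfloor k/(148D)\rfloor$. It gives $|p(y_0)|\ge e^{c\Psi}$, with degree at most $k/2$ in $z$.

Write $p=p_1+\mathrm ip_2$ with real polynomials $p_1,p_2$. Since $\mathcal Y$ is closed under conjugation, both are bounded by one on $[0,1]\cup\mathcal Y$. One of them has modulus at least $|p(y_0)|/2$ at $y_0$, and normalizing it gives (4).

The matrix $D_P=\operatorname{diag}(P(\lambda_1),\dots,P(\lambda_4))$ is unitary. For a unit vector $x=X_1v$, put $t=\Phi^{-1}D_P^{-1}v$ and

$$
\tilde x=P(\mathscr H)\big[(t_1+t_2\mathscr H/\lambda_1)q+(t_3+t_4\mathscr H/\lambda_1)\Pi\overline q\big]\in\mathcal K_{2k+2}.
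$$

The spectral component of $\tilde x$ in $\mathcal X_1$ is $x$. The maximum in the definition of $\chi$ is the same for $q$ and $\Pi\overline q$. Therefore $\|\tilde x-x\|\le2\chi\max_{j\ge5}|P(\lambda_j)|$, which proves the first claim.

For the second, write $a=Yq$, where the rows of $Y$ are left eigenvectors and $YX_1=I$. The singular values of $Y$ lie in $[\frac12,2\kappa]$, and $\|(X_1^HX_1)^{-1/2}\|\le2\kappa$. At $a=(1,1,0,0)^T$ we have $|\det\Phi|=4$. Thus $\det\Phi$ is a quartic in eight standard real Gaussians that has modulus $4$ at a point of bounded norm. By equivalence of norms, its real or imaginary part has $L^2$ norm at least $c$.

A real quartic $f$ in Gaussian variables satisfies $\Pr(|f|\le t\|f\|_{L^2})\le Ct^{1/4}$ [10]. So with probability at least $9/10$ we have $|\det\Phi|\ge c$, $\|\Phi\|\le C\kappa$ and $\|q\|\le C\sqrt n$. Now use $\|\Phi^{-1}\|\le\|\Phi\|^3/|\det\Phi|$ and $\|h(\mathscr H)\|\le\kappa$. ∎

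**Remark 1.** The constant $c$ obtained here is very small. The theorem identifies the order of the exponent and is not meant as a practical stopping criterion.

## 4. Lower Bound for Deterministic Algorithms

### 4.1. Periodic matrices

For $D(w)=D_0+wD_1+w^{-1}D_{-1}$, consider the block circulant matrix

$$
(T_0x)_l=D_0x_l+D_1x_{l-1}+D_{-1}x_{l+1},\qquad l\in\mathbb Z/m. \tag{5}
$$

**Definition 4.1.** Let $J_*$ be a symmetric permutation matrix. We call $(D,J_*)$ a *cell* of length $d$, index $\iota$ and multiplier $w_0$, where $|w_0|\ge1$, if the following hold for some $\varrho>0$.

1. For $|w|=1$, $(D(w),J_*)$ is a pair of index at most $\iota$, with spectral radius at most $\varrho$ and $\kappa(D(w))\le2$.
2. The coordinates have positions in $\{1,\dots,d\}$, which $J_*$ preserves. If position $j$ of block $l$ is placed at $ld+j\in\mathbb Z/md$, then (5) couples only coordinates at distance at most one.
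3. $D(w_0)$ has an eigenvalue $\lambda$ with $\lambda^2\notin\mathbb R$ and $|\lambda|\ge e^g\varrho$.

**Lemma 4.2.** *Given a cell of order $p$, put $s=\lceil k/d\rceil+1$ and let $n\ge4sp+12k+10$. For every deterministic $k$-product algorithm there are $\mathscr H\in\mathcal B(8\iota s+2,g)$ of order $2n$ and a vector $q$ with*

$$
q^H\Gamma_0q=1,\qquad \kappa(\mathscr H)\le C,\qquad\chi\le C,
$$

*on which the algorithm, given $q$, has error at least $\frac14|w_0|^{-s}$.*

*Proof.* Take $m=4s$ and $J_0=I_m\otimes J_*$. The discrete Fourier transform commutes with $J_0$ and turns $T_0$ into $\bigoplus_{w^m=1}D(w)$.

Let $D(w_0)\psi=\lambda\psi$ and put $x_l=w_0^{-l}\psi$ for $0\le l<m$, scaled so that $\|x\|=\frac12$. Then $b=(\lambda-T_0)x$ is supported in blocks $0$ and $m-1$. Apply Lemma 2.5 with $\xi=-\frac12x^HJ_0x$. Since $\|\Xi^{\pm1}\|\le C$, the matrix $\mathscr H(T)$ lies in the stated class, and $\kappa(\mathscr H(T))$ and $\|(X_1^HX_1)^{-1/2}\|$ are bounded.

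Let $n_0=mp+2$ be the order of $T$, and take

$$
q=\sqrt2\,\big[(e_1+\tfrac14e_{n_0})\oplus e_{n_0}\big].
$$

Then $q^H\Gamma_0q=1$. The identity $e_1+\frac14e_{n_0}=\Xi\,(1,-x,\xi+\frac14)$ gives $a=\sqrt2(\alpha,1,\beta,0)^T$ with $\alpha\ge1$ and $|\beta|\le\frac38$. For $\beta=0$ the rows of $\Phi$ are orthogonal and have norm at least $2$. The terms containing $\beta$ form a matrix of norm $2|\beta|$. Hence $\|\Phi^{-1}\|\le1$ and $\chi\le C$.

Let $I_j$ consist of the two border coordinates and all coordinates within distance $j$ of blocks $0$ and $m-1$. The rotations in Lemma 2.4 preserve these sets. So the blocks $A_0,B_0$ of $\mathscr H(T)$ map vectors supported in $I_{j-1}$ to vectors supported in $I_j$.

Blocks $s,\dots,3s-1$ lie outside $I_k$, and they carry at least the fraction $\frac12|w_0|^{-2s}$ of $\|x\|^2$. Since $\|(1,x,\xi)\|\le\frac98$, the unit eigenvector for $\lambda$ has norm at least $\frac14|w_0|^{-s}$ outside $I_k$.

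We finish with the resisting oracle of [4]. Set $A=UA_0U^T$ and $B=UB_0U^T$, where $U\in\mathbb R^{n\times n_0}$ has orthonormal columns, and replace $q$ by $\operatorname{diag}(U,U)q$. This only rotates the problem and adds zero eigenvalues. Identify a vector of $\mathbb C^{2n}$ with four vectors of $\mathbb R^n$, and choose $U$ in stages.

First fix the columns in $I_0$, which determine $q$. On receiving query $j$, choose the columns in $I_j\setminus I_{j-1}$ orthogonal to all queries so far. All later columns will also be orthogonal to this query, so the answer is determined. Finally choose the columns outside $I_k$ orthogonal to all queries and to the output $\mathcal V$. There is room because $n\ge n_0+4k+4(2k+2)$. The part of the eigenvector outside $I_k$ is then orthogonal to $\mathcal V$. ∎

### 4.2. A long cell of index one

The next construction lets a single negative direction serve $d$ consecutive positions.

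**Lemma 4.3.** *There is an absolute constant $c_1\in(0,1]$ such that, for $d\ge2$ and $gd^2\le c_1$, there is a cell of length $d$, order $d+2$ and index one with $\log|w_0|=gd^2/c_1$.*

*Proof.* Let $\mathcal L$ be one eighth of the Laplacian of a path with $d$ vertices. For a small absolute constant $\epsilon$, put

$$
\theta=\frac1{100d^2},\quad \mu=1+(1+\mathrm i)\theta,\quad \alpha=\theta\sqrt{\epsilon d},\quad
D(w)=\begin{bmatrix}I-\mathcal L&\alpha e_1&\alpha w^{-1}e_d\\ \alpha we_d^T&\mu&0\\ \alpha e_1^T&0&\overline\mu\end{bmatrix}.
$$

Let $J_*$ swap the last two coordinates. Give both of them position $1$, and give vertex $j$ position $j$. Then condition 2 holds. For $|w|=1$, the matrix $J_*D(w)$ is Hermitian and $\|D(w)-I\|<1$. So the index is one and all real eigenvalues are positive.

The kernel of $\mathcal L$ consists of the constant vectors. Its other eigenvalues are $\frac12\sin^2(j\pi/2d)\ge j^2/(2d^2)$ for $1\le j<d$, and the entries of its unit eigenvectors have squares at most $2/d$. For $G(z)=(z-1+\mathcal L)^{-1}$ and $\operatorname{Re}z\ge1+\theta/2$, the spectral expansion therefore gives

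$$
\Big|G_{ij}(z)-\frac1{d(z-1)}\Big|\le7d,\qquad \|G(z)e_j\|^2\le\frac5{d\theta^2}.
$$

Consequently

$$
\alpha^2|G_{ij}|\le3\epsilon\theta,\qquad \alpha^2|G_{ij}'|\le5\epsilon,\qquad \alpha\|Ge_j\|\le\sqrt{5\epsilon}, \tag{6}
$$

and $\beta=\alpha^2G_{d1}(\mu)$ satisfies $\frac12\epsilon\theta\le|\beta|\le3\epsilon\theta$.

In this half-plane, the eigenvalues of $D(w)$ are the roots of

$$
(z-\mu-\alpha^2wG_{d1})(z-\overline\mu-\alpha^2w^{-1}G_{1d})=\alpha^4G_{11}G_{dd}.
$$

Let $\frac13<|w|<3$. By (6), every root lies within $O(\epsilon\theta)$ of $\mu$ or $\overline\mu$. By Rouché's theorem, each disc of radius $\theta/4$ about these points contains exactly one root. The root $z(w)$ near $\mu$ is thus analytic in $w$, and (6) gives

$$
z(w)=\mu+\beta w+O(\epsilon^2\theta). \tag{7}
$$

The eigenvectors for the two roots are within $O(\sqrt\epsilon)$ of $e_{d+1}$ and $e_{d+2}$.

For $|w|=1$ the second root is $\overline{z(w)}$. The $J_*$-orthogonal complement of the two eigenvectors is invariant, and it makes an angle $O(\sqrt\epsilon)$ with $\operatorname{span}\{e_1,\dots,e_d\}$. On it, $J_*$ defines an inner product within a factor $1+O(\sqrt\epsilon)$ of the Euclidean one, in which $D(w)$ is self-adjoint. Hence $\kappa(D(w))\le2$, and the remaining eigenvalues lie in $(0,1+\theta/2)$. Condition 1 holds with $\varrho=\max_{|w|=1}|z(w)|$.

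By Hadamard's three-circle theorem, $m(t)=\log\max_{|w|=e^t}|z(w)|$ is convex on $[-1,1]$. Once $\epsilon$ is fixed small enough, (7) gives $m(0)-m(-1)\ge c_1/d^2$. Thus $m(t)\ge m(0)+c_1t/d^2$ for $0\le t\le1$. Taking $t=gd^2/c_1$ gives condition 3, since $z(w)$ lies in the open first quadrant. ∎

### 4.3. Lower bound theorem

**Theorem 4.4.** *Let $\nu\ge2$, $0<g\le1$, $k\ge1$ and $n\ge Ck$. For every deterministic $k$-product algorithm there are $\mathscr H\in\mathcal B(\nu,g)$ of order $2n$ and a supplied starting vector, with $\kappa(\mathscr H)\le C$ and $\chi\le C$, on which the error is at least $ce^{-C\Psi}$. If $\nu\ge8k+10$, there is such an instance with error at least $\frac14e^{-g(k+1)}$.*

*Proof.* For the last claim, apply Lemma 4.2 to $D(w)=\operatorname{diag}(w,w^{-1})$, with $J_*$ the swap, $d=\iota=1$ and $w_0=e^{g+\mathrm i}$.

In general, put $d=\max\{2,\lceil16k/\nu\rceil\}$. Suppose first that $\nu\ge36$ and $gd^2\le c_1$. The cell of Lemma 4.3 gives index at most $8k/d+18\le\nu$ and error at least $\frac14\exp(-2-gkd/c_1)$. Since $d\le C\max\{1,k/\nu\}$ and $d\le g^{-1/2}$, we have $gkd\le C\Psi$.

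In the remaining cases, (2) gives $\sqrt g\,k\le1+C\Psi$. Use the scalar cell $D(w)=(2+w+w^{-1})/4$, with $d=1$, $\iota=0$ and $\varrho=1$. We have $D(e^{3\sqrt g})\ge1+9g/4>e^g$, so a slight rotation of $e^{3\sqrt g}$ is a multiplier. The error is at least $\frac14e^{-3\sqrt g(k+1)}$.

In each case $4sp=O(k)$. ∎

Solving $\Psi\asymp L$ for $k$ in Theorems 3.2 and 4.4 gives the complexity.

**Corollary 4.5.** *There are absolute constants $\chi_0,L_0$ such that the following holds for $L\ge L_0$. On $\mathcal B(\nu,g)$, with a supplied start satisfying $\chi\le\chi_0$, the least number of products with which a deterministic algorithm can guarantee error $e^{-L}$ is*

$$
\asymp\ \min\Big\{\frac Lg,\ \sqrt{\frac{L(L+\nu)}g}\Big\}.
$$

*The Π-Krylov subspaces attain this order.*

## 5. Lower Bound for Randomized Algorithms

The resisting oracle does not apply to random queries. We instead build a BSEP of small index whose dominant eigenvector reveals whether a Gaussian matrix is unusually close to singular.

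### 5.1. Gaussian matrices

In this section, Gaussian matrices have independent real $N(0,1)$ entries. We use three facts about such a matrix of size $p\times p'$, where $p\ge p'$.

- **(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values are within $\sqrt{p'}+t$ of $\sqrt p$ [11].
- **(F2)** $\Pr\big(\sigma_{\min}\le t(\sqrt p-\sqrt{p'-1})\big)\le(Ct)^{p-p'+1}+e^{-cp}$ [12].
- **(F3)** For $p=p'\to\infty$, $\Pr(\sqrt p\,\sigma_{\min}\le t)\to1-e^{-t-t^2/2}$ [13].

Let $Z$ be an $N\times N$ Gaussian matrix, and let $\mathcal S$ be the event $\sigma_{\min}(Z)\le\tau/\sqrt N$. The first lemma is a two-sided form of the argument of Braverman, Hazan, Simchowitz and Woodworth [6]; see also [14].

**Lemma 5.1.** *Fix $\tau>0$ and let $N$ be sufficiently large. If a randomized test uses at most $N/100$ real products with $Z$ or $Z^T$, its acceptance event $\mathcal A$ satisfies $\Pr(\mathcal A\mid\mathcal S)\ge0.9\Pr(\mathcal A)$.*

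*Proof.* Fix the internal randomness and put $t=\lfloor N/100\rfloor$. After each product $Zv$, also reveal $Z^TZv$. At the end, reveal further products with $Z^T$ if needed. Then $Z$ is known on a subspace $\mathcal R$, and $Z^T$ is known on a subspace $\mathcal U\supseteq Z\mathcal R$ of dimension $t$. By successive Gaussian conditioning, the compression of $Z$ from $\mathcal R^\perp$ to $\mathcal U^\perp$ is still Gaussian given the answers.

The space $\mathcal N=\{v:Zv\perp\mathcal U\}$ is determined by the answers. Almost surely it has dimension $N-t$ and meets $\mathcal R$ trivially. Let $v\in\mathcal N$ have projection $v'$ on $\mathcal R^\perp$. Then $Zv$ is the projection of $Zv'$ on $\mathcal U^\perp$, and $\|v'\|\le\|v\|$. Hence $\sigma_{\min}(Z)\le\sigma_{\min}(\tilde Z)$ for a Gaussian matrix $\tilde Z$ of order $N-t$ that is independent of the answers. Therefore

$$
\Pr(\mathcal A\cap\mathcal S)\ge\Pr(\mathcal A)\,\Pr\big(\sigma_{\min}(\tilde Z)\le\tau/\sqrt N\big).
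$$

The claim follows from (F3), whose limit is concave and vanishes at zero. ∎

Let $\ell\le N/16$, and take further independent Gaussian matrices $Y\in\mathbb R^{N\times\ell}$ and $V\in\mathbb R^{(N+\ell)\times4\ell}$. Put $W=[Z\ \ Y]$. Let $P$ be the orthogonal projector onto $\ker W$, and let $E$ consist of the last $\ell$ columns of $I_{N+\ell}$. Define

$$
M=\frac{\sqrt N}{24\ell}V^TPE,\qquad \sigma=\frac\tau\ell,\qquad \varphi=e_1^T(\sigma^2I+4M^TM)^{-1}e_1 .
$$

With $\theta=c_2\ell^2/N^2$, let $\mathcal G$ be the event that

- the nonzero eigenvalues of $W^TW/(18N)$ lie in $[12\theta,\frac12]$;
- $\|V\|\le3\sqrt N$ and $\|PE\|\le6\sqrt{\ell/N}$;
- $\frac12\sqrt\ell\,\|v\|\le\|V^Tv\|\le4\sqrt\ell\,\|v\|$ for all $v\in\ker W$.

On $\mathcal G$ we have

$$
\|M\|\le1,\qquad c\,\frac N\ell\,E^TPE\preceq M^TM\preceq\frac N\ell\,E^TPE. \tag{8}
$$

**Lemma 5.2.** *There are absolute constants $c_2,\tau\in(0,1)$, $C_1$ and $\ell_0$ such that, for $\ell_0\le\ell\le N/16$,*

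$$
\Pr(\mathcal G,\ \varphi\le C_1\ell)\ge0.99,\qquad \Pr(\mathcal G,\ \varphi\ge4C_1\ell\mid\mathcal S)\ge0.99.
$$

*Proof.* The space $\ker W$ is distributed as the range of an $(N+\ell)\times\ell$ Gaussian matrix $Q$, and in that representation $\|PE\|\le\|E^TQ\|/\sigma_{\min}(Q)$. The restriction of $V^T$ to $\ker W$ is a $4\ell\times\ell$ Gaussian matrix. So for small $c_2$, (F1) and (F2) give $\Pr(\mathcal G)\to1$ as $\ell\to\infty$, uniformly in $N$.

Since $\ker W=\{(-Z^{-1}Yy,y)\}$, we have $(E^TPE)^{-1}=I+Y^TZ^{-T}Z^{-1}Y$. By (8),

$$
\varphi\le C\frac\ell N\big(1+\|Z^{-1}Ye_1\|^2\big).
$$

The number $1/\|Z^{-1}e_1\|$ is the distance from one row of $Z$ to the span of the others, so it is distributed as $|N(0,1)|$. By rotation invariance, $\|Z^{-1}Ye_1\|^2\le CN$ with probability at least $0.995$. This gives the first claim, with $C_1$ independent of $\tau$.

On $\mathcal S$, choose a unit vector $u=u(Z)$ with $\|Z^Tu\|\le\tau/\sqrt N$. The vector $y=Y^Tu$ is Gaussian and independent of $Z$. From $PW^Tu=0$ we get $\|PEy\|\le\tau/\sqrt N$, so $\|My\|^2\le\tau^2/\ell$ on $\mathcal G$. If also $\|y\|^2\le2\ell$, the Cauchy–Schwarz inequality gives

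$$
\varphi\ge\frac{y_1^2}{\sigma^2\|y\|^2+4\|My\|^2}\ge\frac{\ell\,y_1^2}{6\tau^2}.
$$

Choose $\tau$ so that $\Pr(y_1^2\ge24C_1\tau^2)\ge0.995$. By (F3), $\Pr(\mathcal S)$ is bounded below. So the other conditional failure probabilities total at most $0.005$ for large $\ell_0$. ∎

### 5.2. Realization with small index

The matrix $M$ involves the projector $P$, which is expensive to apply. We now build a pair whose resolvent contains $\varphi$, although a product with it needs only $O(\log N)$ products with $Z$ and $Z^T$. We enlarge $\ell_0$ whenever necessary; in particular $\theta\ge N^{-2}$. Put

$$
\mathcal L=I_2\otimes\frac{W^TW}{18N},\qquad R_0=\frac{\sqrt N}{24\ell}\begin{bmatrix}V&0\\0&E\end{bmatrix},\qquad S_0=\begin{bmatrix}0&E\\V&0\end{bmatrix}.
$$

On $\mathcal G$ we have $\|R_0\|,\|S_0\|\le N$. Moreover,

$$
R_0^T(I_2\otimes P)S_0=\widehat M:=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}.
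$$

Let $r=\lceil9\log_2N\rceil$. For $1\le j\le r$ put

$$
K_j=(1-j\theta/r)I-\mathcal L,\qquad \gamma_j=\theta\prod_{1\le i\le r,\ i\ne j}\frac r{i-j}.
$$

Then $|\gamma_j|\le(2e)^r$, and partial fractions give

$$
\sum_j\gamma_j(z-K_j)^{-1}=\theta^r\prod_j(z-K_j)^{-1}. \tag{9}
$$

Set $K=\bigoplus_jK_j$, $R=\gamma\otimes R_0$ and $S=(1,\dots,1)^T\otimes S_0$.

Let $s=\lceil C_2\log N\rceil>r$, with $C_2$ chosen below. Put $\mu=1+(1+\mathrm i)\theta$ and introduce the variable $\omega$ by $z=\mu(1+\theta\omega/4)$. Let $F=\mu(I+\theta\Omega/4)$, where $\Omega$ is the cyclic shift of order $2s$. Define

$$
p(z)=\prod_{j=1}^r\frac{z-1+j\theta/r}\theta,\qquad f(z)=\frac{2\mathrm i\,p(z)}{\omega^s-\omega^{-s}}.
$$

As a polynomial in $\omega$, $p$ has coefficients of total modulus at most $3^r$. The entries of $(z-F)^{-1}e_1$ are $\frac4{\mu\theta}\,\omega^j/(\omega^{2s}-1)$ for $0\le j<2s$. Hence $f(z)=\beta^T(z-F)^{-1}e_1$ for some vector $\beta$ with $\|\beta\|\le3^r$. Finally, define the pair

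$$
T_0=\begin{bmatrix}K&\beta^T\otimes S&e_1^T\otimes R\\ e_1\otimes R^T&F\otimes I_{5\ell}&0\\ \overline\beta\otimes S^T&0&F^H\otimes I_{5\ell}\end{bmatrix},\qquad
J_0=\begin{bmatrix}I&0&0\\0&0&I\\0&I&0\end{bmatrix}.
$$

Only the block $K$ depends on $Z$.

Let $\omega_1>1$ solve $\omega_1^s-\omega_1^{-s}=\sigma$, and put

$$
\lambda=\mu(1+\theta\omega_1/4),\qquad \varrho=|\mu|(1+\theta\sqrt{\omega_1}/4),\qquad\text{so that}\qquad |\lambda|-\varrho\asymp\frac\theta{s\ell}. \tag{10}
$$

Let $\hat e=(0,e_1)\in\mathbb R^{4\ell}\times\mathbb R^\ell$ and $b=(S\hat e,0,0)$.

**Lemma 5.3.** *For a suitable absolute constant $C_2$, the following hold on $\mathcal G$.*

1. *$\|(z-T_0)^{-1}\|\le N^C$ whenever $|z|\ge\varrho$.*
2. *The first block $x'$ of $x=(\lambda-T_0)^{-1}b$ satisfies $\|\hat e+f(\lambda)R^Tx'\|=\sigma\sqrt\varphi+O(N^{-2})$.*

*Proof.* Since $T_0^H=J_0T_0J_0$, we may assume $\operatorname{Im}z\ge0$. For $|z|\ge\varrho$ we have $|\omega|\ge\sqrt{\omega_1}$, and $G=(z-K)^{-1}$ has norm at most $1/\theta$. As $F$ is normal, the resolvents of $F$ and $F^H$ have norm $O(s\ell/\theta)$. By block inversion, it suffices for part 1 to bound the inverse of the Schur complement

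$$
\Sigma=\Sigma_0-\overline{f(\overline z)}\,RS^T,\qquad \Sigma_0=z-K-f(z)SR^T .
$$

At every point with $|\omega|\ge2$,

$$
|f|\le4\cdot6^r2^{-s}. \tag{11}
$$

This applies to $\overline z$, because $|\overline z-\mu|\ge\theta$.

Suppose first that $|\omega|\le2$. Then $|z-1+j\theta/r|\le3\theta$ for all $j$. So the matrix $p(z)\theta^r\prod_j(z-K_j)^{-1}$ is the identity on $\ker\mathcal L$ and has norm at most $2^{-r}$ on its orthogonal complement. By (9),

$$
\|p(z)R^TGS-\widehat M\|\le N^{-7}. \tag{12}
$$

Put $u=\omega^s$, so that $|u|\ge1+c/\ell$ and $|u-u^{-1}|\ge c/\ell$. By (8), each eigenvalue of $\widehat M$ equals $\sin\vartheta$ for some real $\vartheta$. The factorization

$$
u-u^{-1}-2\mathrm i\sin\vartheta=u^{-1}(u-e^{\mathrm i\vartheta})(u+e^{-\mathrm i\vartheta})
$$

shows that

$$
\Big\|\Big(I-\frac{2\mathrm i\widehat M}{u-u^{-1}}\Big)^{-1}\Big\|\le\frac{|u|^2+1}{(|u|-1)^2}\le C\ell^2 .
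$$

Together with (12), this gives

$$
(I-fR^TGS)^{-1}=\Big(I-\frac{2\mathrm i\widehat M}{u-u^{-1}}\Big)^{-1}+O(N^{-2}). \tag{13}
$$

By the Woodbury formula,

$$
\Sigma_0^{-1}=G+fGS(I-fR^TGS)^{-1}R^TG.
$$

Thus $|f|$, $\|R\|$, $\|S\|$ and $\|\Sigma_0^{-1}\|$ are at most $N^C$, with $C$ independent of $C_2$. By (11), taking $C_2$ large makes $\|\Sigma^{-1}-\Sigma_0^{-1}\|$ smaller than any prescribed power of $1/N$.

If $|\omega|\ge2$, then (11) applies to both $z$ and $\overline z$, and $\|\Sigma^{-1}\|\le2/\theta$ for large $C_2$. This proves part 1.

At $z=\lambda$ we have $x'=\Sigma^{-1}S\hat e$ and

$$
\hat e+fR^T\Sigma_0^{-1}S\hat e=(I-fR^TGS)^{-1}\hat e.
$$

By (13), $\hat e+fR^Tx'=\sigma(\sigma-2\mathrm i\widehat M)^{-1}\hat e+O(N^{-2})$. The main term has norm $\sigma\sqrt\varphi$, because $\widehat M^2=\operatorname{diag}(MM^T,M^TM)$. ∎

We also need a polynomial bound on the eigenvector condition number. Regularization by a random perturbation was proposed by Davies and established in [15]. A crude structured version suffices here.

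**Lemma 5.4.** *Let $(T,J)$ be a pair of order $n$. Let $\Delta$ be Hermitian, with its $n^2$ real coordinates independent and uniform in $[-\delta,\delta]$. Then $T+J\Delta$ almost surely has simple eigenvalues, and*

$$
\mathbb E\,\kappa(T+J\Delta)\le2n^6\rho/\delta,\qquad \rho=\|T\|+2n\delta.
$$

*Proof.* The matrices $J\Delta$ span $\mathbb C^{n\times n}$ over $\mathbb C$, so the discriminant is a nonzero polynomial in the coordinates. This gives the first claim.

Fix all coordinates but one, and write the matrix as $T(t)=T(0)+tJH$, where $H$ is the corresponding Hermitian basis matrix. For almost every such line, the eigenvalues $\lambda_j(t)$ are simple except at finitely many $t$. Away from these points, $\lambda_j'=\operatorname{tr}(P_jJH)$, where $P_j$ is the spectral projector.

The spectrum is closed under conjugation. So $\operatorname{Re}\lambda_j(t)=y$ implies

$$
\det\big(T(t)\otimes I+I\otimes T(t)-2yI\big)=0 .
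$$

For all but finitely many $y$, this equation has at most $n^2$ solutions $t$. The total variation of a continuous function is the integral of its number of preimages. Hence $\operatorname{Re}\lambda_j$ has variation at most $2n^2\rho$. The same holds for $\operatorname{Im}\lambda_j$, using the Kronecker difference and $2\mathrm iy$. Therefore

$$
\mathbb E\sum_j|\operatorname{tr}(P_jJH)|\le2n^3\rho/\delta.
$$

Now sum over the $n^2$ matrices $H$, and use $\|P_j\|\le\sum_H|\operatorname{tr}(P_jJH)|$ and $\kappa\le\sqrt n\sum_j\|P_j\|$. ∎

### 5.3. Lower bound theorem

**Theorem 5.5.** *There are absolute constants $c,C$ with the following property. If $0<g\le\frac12$ and $C\log(1/g)\le\nu\le1/g$, there is an $n\le C\sqrt{\nu/g}$ for which the following holds. Suppose a randomized $k$-product algorithm has error at most $g^C$, with probability at least $9/10$, on every $\mathscr H\in\mathcal B(\nu,g)$ of order $2n$ with $\kappa(\mathscr H)\le g^{-C}$. Then*

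$$
k\ge\frac{c\sqrt{\nu/g}}{\log^2(1/g)}.
$$

*Proof.* Put $L=\log(1/g)$. For a small absolute constant $\epsilon$, take

$$
\ell=\lfloor\epsilon^3\nu/L\rfloor,\qquad N=\lfloor\epsilon^2\sqrt{\nu/g}/L\rfloor .
$$

The hypotheses give $\ell_0\le\ell\le N/16$ and $N\le1/g$.

*The input.* Apply Lemma 2.5, with $t=0$, to the data $T_0,\lambda,b$ of Section 5.2. The matrix $T$ has order

$$
n=2r(N+\ell)+20s\ell+2\le C\sqrt{\nu/g}.
$$

Let $\widetilde T=T+J\Delta$ as in Lemma 5.4, with $\delta=N^{-C_3}$, and run the algorithm on $\mathscr H(\widetilde T)$.

Assume $\mathcal G$. Lemma 5.3 gives $\|\Xi^{\pm1}\|\le N^C$, and clearly $\|T\|\le N^C$. So the resolvent of $T$ is bounded by $N^C$ on $|z|\ge\varrho$, outside the discs of radius $N^{-4}$ about $\lambda$ and $\overline\lambda$. These exponents do not depend on $C_3$. For large $C_3$, the matrix $\widetilde T$ therefore has one eigenvalue in each disc and all others in $|z|<\varrho$. By contour integration, the spectral projector at $\lambda$ moves by at most $N^C\delta$.

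By (10), the logarithmic gap is at least $c\ell/(N^2\log N)$, which exceeds $g$ for small $\epsilon$. Since $K\succeq\frac14I$, the corresponding principal block of $J\widetilde T$ is positive definite. So $\mathscr H(\widetilde T)$ has index at most $40s\ell+4\le\nu$. By Lemma 5.4 and Markov's inequality, $\kappa(\mathscr H(\widetilde T))\le N^{C+C_3}$ with probability at least $0.99$ over $\Delta$.

Take the constant in the theorem large enough. Then, for each $(Z,Y,V)$ in $\mathcal G$, the algorithm returns a subspace $\mathcal V$ of error at most $\delta$ with probability at least $0.89$.

*The test.* Suppose this happens, and let $\mathcal V'$ be the projection of $\mathcal V$ on the first summand in Lemma 2.4. The eigenvector $(1,x,\xi)$ of $T$ is within $N^C\delta$ of $\mathcal V'$. Using $2k+2$ more products with $T$, minimize $\|(\lambda-T)v\|$ over $v\in\mathcal V'$ with first entry one. The minimum is at most $N^C\delta$.

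If $\tilde x$ is the middle block of the minimizer, the middle block of its residual is $(\lambda-T_0)(\tilde x-x)$. Hence $\|\tilde x-x\|\le N^C\delta$, again with $C$ independent of $C_3$. For large $C_3$, part 2 of Lemma 5.3 then yields $\sigma\sqrt\varphi$ to within $O(N^{-2})$. Accept if this estimate is at most $\frac32\sigma\sqrt{C_1\ell}$. Reject otherwise, and also if any step is undefined.

By Lemma 5.2, the acceptance event satisfies $\Pr(\mathcal A)\ge0.88$ and $\Pr(\mathcal A\mid\mathcal S)\le0.12$. The test generates $Y,V,\Delta$ itself and uses at most $4k+2$ products with $T$. Each costs $8r$ real products with $Z$ or $Z^T$. Lemma 5.1 forces $8r(4k+2)>N/100$, so $k\ge cN/\log N$. ∎

**Remark 2.** On the class in Theorem 5.5, Theorem 3.2 shows that a Π-Krylov subspace with a Gaussian start succeeds with $k=O(\sqrt{\nu\log(1/g)/g})$. The two bounds differ by a factor $O(\log^{5/2}(1/g))$.

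## 6. Conclusions

For a diagonalizable BSEP with a dominant complex quadruple, the index determines how far the power-method rate of [2] can be improved. In the worst case, the exponent keeps the order $gk$ for about $\nu$ steps. It then grows quadratically in $k$, and reaches the Chebyshev order only after about $\nu/\sqrt g$ steps. Γ-Lanczos subspaces attain this law without knowing $\nu$, and no deterministic matrix–vector algorithm improves its order. In the range of Theorem 5.5, randomized algorithms gain at most logarithmic factors.

Like the convergence theorem of [2], the upper bound concerns subspaces in exact arithmetic. It does not address Ritz pairs, breakdown or rounding errors. The best constant in the middle range of (2), and the logarithmic gap in Remark 2, remain open.

## References

[1] M. Shao, F. H. da Jornada, C. Yang, J. Deslippe, S. G. Louie, Structure preserving parallel algorithms for solving the Bethe–Salpeter eigenvalue problem, Linear Algebra Appl. 488 (2016).

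[2] Z.-C. Guo, T. Li, Y.-Y. Zhou, Structure-preserving ΓQR and Γ-Lanczos algorithms for Bethe–Salpeter eigenvalue problems, arXiv:1801.00884 (2018).

[3] Y. Saad, Numerical Methods for Large Eigenvalue Problems, revised edition, SIAM, 2011.

[4] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[5] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC 2018.

[6] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, COLT 2020; arXiv:1911.02212.

[7] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

[8] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955 (2026).

[9] T. Nguyen-Cung, B. T. Nguyen, Inertia-sensitive Kreiss bounds for $J$-selfadjoint matrices, arXiv:2608.29823 (2026).

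[10] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001).

[11] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. 1, 2001.

[12] M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009).

[13] A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988).

[14] W. Wu, C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095 (2026).

[15] J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, arXiv:1906.11819 (2019).
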